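# Forecasting Habituation and Deskilling Beyond the End of a Trial: Minimax Horizons under Heterogeneous Exponential Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial of algorithm assistance follows each of $N$ decision-makers for $T$ decisions, whereas a deployed tool is used for many more. We determine how far past $T$ the global, habituation, and skilling effects of Wang and Baiocchi (2026) can be forecast in a random-coefficient version of their exponential adaptation model. Each decision-maker has one latent state, a personal adaptation rate, and personal time-constant coefficients, drawn from an arbitrary population. Outcomes are binary and conditionally independent. When $\log N\le T^{1/9}$ and $H\ge T\log^2N$, the minimax mean squared error for each effect at time $H$, over all adaptive designs and all estimators, is of order
$$\frac1N+\min\Big\{1,\frac{H^4}{T^5\log^3N}\Big\}.$$
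The forecast horizon is therefore $T^{5/4}\log^{3/4}N$, and a two-arm design attains it. Stepped double wedge designs can attain it for the global and habituation effects. For the skilling effect, with $N$ growing polynomially in $T$, the best horizon exponent available to them is $7/6$, whatever the allocation and estimator. They lack a trajectory that observes the same person unassisted both before and after exposure.

## 1 Introduction

### 1.1 Motivation

A physician who works with a decision support tool may gradually learn when to trust it, and may gradually lose the ability to work without it. Wang and Baiocchi (2026) formalize these changes as habituation and skilling effects. They estimate them with a stepped double wedge design, in which each decision-maker switches between assisted and unassisted work at most once. Their guarantees concern times inside the trial. They leave long-term effects open, observing that these appear to need strong assumptions or very large samples.

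For a hospital deciding whether to adopt a tool, the long-term effects may matter most, and slow deskilling can be hard to see in a trial. Some model is unavoidable, because without one the trial says nothing about later outcomes. A natural candidate is the exponential adaptation process that Wang and Baiocchi use in their examples, with each person allowed their own parameters. We ask how far ahead any trial can see under that model, and whether the double wedge sees that far.

### 1.2 Contributions

All results are under Assumptions 3.1 and 3.2.

1. **We find the minimax forecast error up to universal constants (Section 5)**, for $\log N\le T^{1/9}$ and $H\ge T\log^2N$. The lower bound covers every adaptive design and every estimator. The upper bound uses two fixed trajectories.

2. **We show that the stepped double wedge is polynomially suboptimal for forecasting deskilling (Section 6.1).** For example, take $H=\lceil T^{6/5}\rceil$ and $N=\lfloor T^\alpha\rfloor$ for any fixed $\alpha\ge1$. The two-arm design has mean squared error $O(T^{-1/5})$, while the worst-case error of every double wedge stays bounded away from zero.

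3. **We compare these horizons with extrapolation of mean curves (Section 6.2).** Knowing the mean outcome under every trajectory to within $T^{-\alpha}$ does not give a horizon beyond order $T\log T$.

## 2 Related Work

Wang and Baiocchi (2026) extend the minimax wedge design of Basse et al. (2023). Both papers fix difference-in-means estimators and optimize the allocation for effects within the trial, without an outcome model. Our negative result concerns a different target and does not contradict their theorems.

In online experimentation, long-term effects are often forecast by fitting a parametric curve to estimated mean effects (Hohnhold et al., 2015; Munro et al., 2023; Simionato et al., 2026). Other methods use observed surrogates or states (Huang et al., 2023; Tran et al., 2023). Here the state is latent, and the mean curve is an arbitrary mixture of exponentials.

The closest sharp result we know is that of Brown and Grabovsky (2024). Two completely monotone functions that agree on $[0,T]$ to relative $L^2$ precision $\epsilon$ have worst-case relative discrepancy $\epsilon^{\gamma+o(1)}$ at $H$, where $\gamma=(2/\pi)\arcsin(T/H)$. This points to a horizon of order $T\log(1/\epsilon)$. A logarithmic extrapolation factor also governs the unseen species problem (Orlitsky et al., 2016). We obtain a polynomial factor by using repeated outcomes from the same person. Fitting individuals before averaging is itself an old recommendation (Pesaran and Smith, 1995; Heathcote et al., 2000), and our off–on–off trajectory is the familiar A–B–A withdrawal design. To our knowledge, the rate and the separation between designs are new.

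The proofs borrow two ideas. Extrapolating a geometric sequence from its first two differences is due to Aitken (1926). Pairing unbiased estimation of an approximating polynomial with moment-matching lower bounds goes back to Lepski et al. (1999) and Cai and Low (2011). Our use of sample splitting, and of faster approximation near an endpoint, follows work on entropy estimation (Jiao et al., 2015; Wu and Yang, 2016).

## 3 Notation, Setup, and Assumptions

Decision-maker $i\in\{1,\dots,N\}$ makes decisions $t=1,\dots,T$ during the trial. Let $Z_{it}$ indicate assistance and let $Y_{it}$ indicate a correct decision. As in Wang and Baiocchi (2026), $\mathbf w_{t,t'}$ is the trajectory assisted at times $t,\dots,t'-1$ only. We write $\mathbf 1$ and $\mathbf 0$ for the always- and never-assisted trajectories.

Throughout, $N\ge3$, $T\ge16$, and $L=\log N$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

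A *type* is a vector $\theta=(a_0,a_1,b_0,b_1,\rho)$ with $\rho\in[0,1)$ and $a_z,\ a_z+b_z\in[0,1]$ for $z=0,1$.

**Assumption 3.1 (Exponential adaptation).** Under assignments $\mathbf z$, a decision-maker of type $\theta$ has state
$$S_1=0,\qquad S_{t+1}=\rho S_t+(1-\rho)z_t.$$
For all $t\ge1$, including $t>T$, the potential outcome is
$$Y_{it}(\mathbf z^{\le t})=\mathbb 1\{\varepsilon_{it}\le a_{z_t}+b_{z_t}S_t\}.$$
The $\varepsilon_{it}$ are independent uniform variables on $[0,1]$, independent of the types.

**Assumption 3.2 (Arbitrary heterogeneity).** The types are independent draws from an unknown and unrestricted distribution $\Gamma$.

**Example 3.1.** Consider the unclipped Automation Bias and Calibrated Reliance processes of Wang and Baiocchi, with algorithm accuracy $\mu_A$ and parameters $(q_0,\beta_Z,\beta_S,\rho)$. Under any trajectory, their outcomes have the law in Assumption 3.1 with
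$$a_z=1-\mu_A+(2\mu_A-1)(q_0+\beta_Zz),\qquad b_0=0.$$
For Automation Bias, $b_1=(2\mu_A-1)\beta_S$. For Calibrated Reliance, $b_1=\beta_S$. Allowing $b_0\neq0$ adds a skilling effect.

**Definition 3.1 (Designs).** A *design* repeatedly selects a decision-maker who has made fewer than $T$ decisions and chooses that person's next assignment. Both choices may depend on all data so far and on external randomness. It is a *double wedge design* if every trajectory it can produce is $\mathbf 0$, $\mathbf 1$, $\mathbf w_{t,\infty}$, or $\mathbf w_{1,t}$ for some $t$.

The second class contains the design of Wang and Baiocchi, every other allocation to its arms, and adaptive versions of these.

## 4 What is to be forecast? Effects at a time after the trial

Fix an integer $H\ge T$ and put $n=H-1$. The population-level immediate, habituation, skilling, and global effects at $H$ are
$$
\begin{aligned}
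\delta_H&=\mathbb E[Y_H(\mathbf 0^{<H},1)-Y_H(\mathbf 0^{\le H})]=\mathbb E_\Gamma[a_1-a_0],\\
\Delta_H&=\mathbb E[Y_H(\mathbf 1^{\le H})-Y_H(\mathbf 0^{<H},1)]=\mathbb E_\Gamma[b_1(1-\rho^n)],\\
\lambda_H&=\mathbb E[Y_H(\mathbf 1^{<H},0)-Y_H(\mathbf 0^{\le H})]=\mathbb E_\Gamma[b_0(1-\rho^n)],\\
\tau_H&=\delta_H+\Delta_H.
\end{aligned}
$$
The immediate effect does not depend on $H$, so only the other three require forecasting.

**Definition 4.1 (Minimax forecast risk).** For $\psi\in\{\tau,\Delta,\lambda\}$, let
$$\mathcal R(\psi_H)=\inf_{\text{design}}\ \inf_{\hat\psi}\ \sup_\Gamma\ \mathbb E(\hat\psi-\psi_H)^2.$$
Let $\mathcal R^{sdw}(\psi_H)$ be the same quantity with the first infimum restricted to double wedge designs.

## 5 How far ahead can a trial see? The minimax rate and a two-arm design

### 5.1 The minimax rate

Let $B=\lfloor T/4\rfloor$. The *two-arm design* splits the decision-makers at random, as evenly as possible, between:

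- **Arm I**, trajectory $\mathbf w_{1,3B+2}$: assisted for $3B+1$ decisions, then unassisted.
- **Arm II**, trajectory $\mathbf w_{B+1,2B+1}$: unassisted for $B$ decisions, assisted for $B$, then unassisted.

**Theorem 5.1 (Minimax forecast error).** *Suppose Assumptions 3.1 and 3.2 hold, $\log N\le T^{1/9}$, and $H\ge T\log^2N$. For each $\psi\in\{\tau,\Delta,\lambda\}$, up to universal constant factors,*
$$\mathcal R(\psi_H)\asymp\frac1N+\min\Big\{1,\frac{H^4}{T^5\log^3N}\Big\}.$$
*The two-arm design attains this rate for all three effects.*

*Proof.* See Appendices A.2 and A.3.

**Corollary 5.1 (Forecast horizon).** *Under Assumptions 3.1 and 3.2, let $N\to\infty$ with $\log N\le T^{1/9}$ and $H\ge T$. Then $\mathcal R(\psi_H)\to0$ if and only if $H=o(T^{5/4}\log^{3/4}N)$.*

*Proof.* See Appendix A.3.

For $\tau_H$ and $\Delta_H$, the lower bound already holds in the Calibrated Reliance process with person-specific $(\beta_S,\rho)$. It remains valid there if the analyst also records whether each recommendation was correct and whether it was followed.

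For intuition, consider a person whose rate $r=1-\rho$ is of order $1/H$. During the trial,
$$b(1-\rho^t)\approx brt-\tfrac12br^2t^2.$$
The slope reveals only $br$. Separating $b$ from $r$ requires the curvature, which contributes order $(T/H)^2$. Averages of that person's outcomes have noise $T^{-1/2}$, so the curvature is visible until $H\approx T^{5/4}$. A large sample supplies the remaining logarithmic factor, because it lets us accept very noisy individual forecasts in exchange for smaller bias.

### 5.2 The estimator

**Effects inside the trial.** Write $\bar Y^{\rm I}_t$ and $\bar Y^{\rm II}_t$ for the arm means. The contrasts
$$\bar Y^{\rm I}_1-\bar Y^{\rm II}_1,\qquad \bar Y^{\rm I}_{3B+1}-\bar Y^{\rm I}_1,\qquad \bar Y^{\rm I}_{3B+2}-\bar Y^{\rm II}_1\tag{1}$$
are unbiased for $\delta_H$, $\Delta_{3B+1}$, and $\lambda_{3B+2}$, with variance $O(1/N)$. It remains to estimate the population mean of
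$$F=b(\rho^m-\rho^n),$$
where $(b,m)=(b_1,3B)$ for habituation and $(b,m)=(b_0,3B+1)$ for skilling.

**Individual differences.** For one decision-maker and $j=0,\dots,B-1$, define:

| Effect | Arm | $U_j$ | $V_j$ |
|---|---|---|---|
| Habituation | I | $Y_{B+j+1}-Y_{j+1}$ | $2Y_{B+j+1}-Y_{j+1}-Y_{2B+j+1}$ |
| Skilling | II | $Y_{2B+j+1}-Y_{j+1}$ | $Y_{2B+j+1}-Y_{3B+j+1}$ |

Given the type, the pairs $(U_j,V_j)$ are independent across $j$ and lie in $[-2,2]^2$. With $v=1-\rho^B$, both rows satisfy
$$\mathbb E[U_j\mid\theta]=b\rho^jv,\qquad \mathbb E[V_j\mid\theta]=b\rho^jv^2.\tag{2}$$
Averaging these means over $j$ gives
$$d=b\bar\rho v,\qquad y=dv,\qquad\text{where }\bar\rho=\frac1B\sum_{j<B}\rho^j.$$
Lemma A.3 shows that $F=dG(v)$, where
$$G(v)=\Big(\frac{\log(1-v)}{v}\Big)^2\int_{m/B}^{n/B}\!\int_0^1(1-v)^{k+u/B}\,du\,dk\qquad(0<v<1).\tag{3}$$
We define $G(0)$ by continuity and set $G(v)=0$ for $v\ge1$.

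**Bias correction.** Put $D=\max\{1,\lfloor L/12\rfloor\}$ and $s=C_0\sqrt{D/B}$, with $C_0\ge16$ a sufficiently large universal constant. For each decision-maker:

1. Let $\hat d$ and $\hat y$ be the averages of $U_j$ and $V_j$ over odd $j$. For $l=1,\dots,D$, let $W_l$ be the average of $V_j$ over $j\equiv2(l-1)\pmod{2D}$.
2. If $|\hat d|\le s$, set $\hat F=0$.
3. If $\hat d>s$, put $y_0=\max\{\hat y,s\}$ and $I=[y_0-s,y_0+s]$. Let $P(u)=\sum_{k=0}^Dp_ku^k$ be the best uniform approximation on $I$ to $f(u)=\hat dG(u/\hat d)$. Set
$$\hat F=P^\sharp(W):=\sum_{k=0}^Dp_k\bar e_k(W),$$
where $\bar e_k(W)$ is the average of $\prod_{l\in J}W_l$ over all $k$-element subsets $J$.
4. If $\hat d<-s$, apply step 3 to $(-U,-V)$ and negate the result.

Average $\hat F$ over the relevant arm and add the corresponding contrast in (1). For $\tau_H$, add the estimates of $\delta_H$ and $\Delta_H$. Finally, truncate each estimate to $[-1,1]$.

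## 6 Comparing the two-arm design to alternatives

### 6.1 A shorter horizon for deskilling (two-arm design versus stepped double wedge)

The estimators of $\tau_H$ and $\Delta_H$ use Arm II only through its first outcome. Replacing that arm by $\mathbf 0$ gives a double wedge design that attains Theorem 5.1 for these two effects. No such replacement works for skilling.

**Theorem 6.1 (Skilling horizon of the double wedge).** *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) For all $H\ge T$,*
$$\mathcal R^{sdw}(\lambda_H)\le C\Big(\frac1N+\frac{H^2}{T^{7/3}}\Big).$$

*(ii) For every $\alpha,\eta>0$ there are $c_{\alpha,\eta}>0$ and $T_{\alpha,\eta}$ such that*
$$\mathcal R^{sdw}(\lambda_H)\ge c_{\alpha,\eta}$$
*whenever $T\ge T_{\alpha,\eta}$, $N\le T^\alpha$, and $H\ge T^{7/6+\eta}$.*

*Proof.* See Appendix A.4.

Informally, a person in an offset arm is first seen unassisted after exposure. The skill already lost, which is proportional to $b_0r$, is confounded with that person's baseline $a_0$. Recovering $b_0$ and $r$ then requires the terms $b_0r^2$ and $b_0r^3$. The second is visible only while $(T/H)^3$ exceeds $T^{-1/2}$, which gives the exponent $7/6$.

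Randomization does remove this confounding from population means. Part (ii) shows that this is not enough for forecasting, even if the analyst compares the full outcome distributions of all arms.

### 6.2 A logarithmic limit (individual trajectories versus mean curves)

One might instead estimate the effect curves during the trial and extrapolate them. The next statement is the analogue in our model of the obstruction studied by Brown and Grabovsky (2024).

**Proposition 6.1.** *Let $D$ be any integer with $1\le D\le T$, and let $H>600TD$. There are two populations satisfying Assumptions 3.1 and 3.2 whose mean outcomes differ by at most $e^{-D/2}$ under every trajectory and at every $t\le T$, but for which $\tau_H$, $\Delta_H$, and $\lambda_H$ each differ by at least $1/40$.*

*Proof.* See Appendix A.5.

Take $D=\lceil2\alpha\log T\rceil$ with $T$ large. A procedure that knows only the mean curves, to within $T^{-\alpha}$, then cannot forecast beyond a constant multiple of $T\log T$.

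## 7 Considerations for implementation

The design change is small. Adding Arm II to a double wedge, with a fixed fraction of participants in each of Arms I and II, restores the optimal rate. The remaining participants can still be used for model-free estimation within the trial. Outcomes must stay linked to the individual decision-maker.

The results describe rates, and we have not optimized their constants. The gap between the two designs is a factor of about $T^{1/12}$ in horizon, which is modest in short trials. The theorems should not be used as sample size formulas.

The upper bounds also depend on the model. They exclude calendar trends, several adaptation rates within one person, and serial dependence given the type. In particular, they do not cover the Alert Fatigue process of Wang and Baiocchi, whose state is driven by the algorithm's errors. The lower bounds remain valid in any larger model for the same observed data.

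## 8 Conclusion

Under heterogeneous exponential adaptation, with $\log N\le T^{1/9}$, habituation and deskilling can be forecast up to the horizon $T^{5/4}\log^{3/4}N$, and no design or estimator goes further. Lengthening a trial extends this horizon much faster than enlarging it. With polynomially many participants, allowing only one switch per person lowers the exponent for deskilling from $5/4$ to $7/6$.

We have not determined the subpolynomial factors in the double wedge horizon, or its behavior for superpolynomial $N$. Models with several latent states per person are another open direction.

## References

Aitken, A. C. (1926). On Bernoulli's numerical solution of algebraic equations. *Proceedings of the Royal Society of Edinburgh* 46.

Basse, G., Ding, Y., and Toulis, P. (2023). Minimax designs for causal effects in temporal experiments with treatment habituation. *Biometrika* 110.

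Brown, H. J., and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Heathcote, A., Brown, S., and Mewhort, D. J. K. (2000). The power law repealed: The case for an exponential law of practice. *Psychonomic Bulletin & Review* 7.

Hohnhold, H., O'Brien, D., and Tang, D. (2015). Focusing on the long-term: It's good for users and business. *KDD*.

Huang, S., et al. (2023). Estimating effects of long-term treatments. arXiv:2308.08152.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

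Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Munro, E., et al. (2023). Causal estimation of user learning in personalized systems. arXiv:2306.00485.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Pesaran, M. H., and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68.

Simionato, D., et al. (2026). Efficient multi-cohort inference for long-term effects and lifetime value in A/B testing with user learning. arXiv:2604.20777.

Tran, A., Bibaut, A., and Kallus, N. (2023). Inferring the long-term causal effects of long-term treatments from short-term experiments. arXiv:2311.08527.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

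Wang, M., and Baiocchi, M. (2026). Evaluating algorithm-assisted human decision-making over repeated algorithm exposure: Recommendations for effect estimands and experimental design. arXiv:2607.27701.

Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

## Appendix A: Proofs

### A.1 Preliminaries

We use the following classical facts (DeVore and Lorentz, 1993; Tsybakov, 2009). Here $Q$ is a polynomial of degree at most $D$, and $\|\cdot\|_I$ is the supremum norm on $I$.

- **Markov.** If $I$ has length $2s$, then $\|Q'\|_I\le(D^2/s)\|Q\|_I$.
- **Bernstein.** If $\|Q\|_{[-1,1]}\le1$, then $|Q|\le(1+\sqrt2)^D$ on the complex unit circle. Hence each coefficient of $Q$ is at most $3^D$ in absolute value.
- **Jackson.** An even, $2\pi$-periodic $C^2$ function $h(\vartheta)$ is uniformly within $C\|h''\|_\infty/D^2$ of a polynomial of degree at most $D$ in $\cos\vartheta$.
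- **Duality.** Let $\mathcal V$ be a finite-dimensional space of continuous functions on a compact interval, containing the constants. If a continuous $\varphi$ has uniform distance $E$ from $\mathcal V$, there are probability measures $\nu_0,\nu_1$ that agree on $\mathcal V$ and satisfy $\int\varphi\,d(\nu_1-\nu_0)=2E$.
- **Le Cam.** If two data distributions have total variation distance at most $1/2$ and their targets differ by $g$, every estimator has mean squared error at least $g^2/16$ under one of them.

A *single-person rule* chooses each $Z_t$ as a deterministic function of $Y_1,\dots,Y_{t-1}$.

**Lemma A.1 (Reduction to one person).** *Suppose that, under every single-person rule, the laws of $(Y_1,\dots,Y_T)$ under $\Gamma_0$ and $\Gamma_1$ are within $\epsilon$ in total variation. Then under every design the laws of the full data are within $N\epsilon$. For double wedge designs, it suffices to check rules that produce double wedge trajectories.*

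*Proof.* Change the population of the decision-makers from $\Gamma_0$ to $\Gamma_1$ one person at a time. When changing person $i$, condition on the external randomness and on the types and noise variables of everyone else. The design becomes a single-person rule for $i$, and the full data are a function of $i$'s outcomes. Each change therefore costs at most $\epsilon$. A double wedge design induces a rule with double wedge trajectories. ∎

**Lemma A.2 (Matching moments).** *Let $D\ge1$ be an integer with $r_1:=(1+100D^2)/n\le1$. Let $\varphi$ be either*
$$\varphi_1(r)=\frac{1-(1-r)^n}{nr}\qquad\text{or}\qquad\varphi_2(r)=1-(1-r)^n.$$
*There are probability measures $\nu_0,\nu_1$ on $[1/n,r_1]$ with equal moments of orders $0,\dots,D$ and with $\int\varphi\,d(\nu_1-\nu_0)\ge1/10$.*

*Proof.* Note that $n\ge101$. Both functions lie in $[0,1]$ on the interval and satisfy $|\varphi(1/n)-\varphi(8/n)|\ge1/3$. Suppose a polynomial $Q$ of degree at most $D$ were within $1/20$ of $\varphi$. Markov's inequality would give $|Q'|\le1.05\,n/50$, so
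$$|Q(1/n)-Q(8/n)|\le0.147<\tfrac13-\tfrac1{10}.$$
This is a contradiction. Now apply duality. ∎

### A.2 Upper bound in Theorem 5.1

**Lemma A.3 (The extrapolation function).** *We have $F=dG(v)$. Moreover $G\in C^2[0,\infty)$, and for every $K\ge n/B$,*
$$|G^{(j)}(v)|\le C\min\{K,1/v\}^{j+1},\qquad j=0,1,2.$$

*Proof.* If $\rho=0$, then $F=0$ and $G(v)=G(1)=0$. Otherwise put $x=\rho^B=1-v$ and $\ell=-\log x$. Then
$$d=\frac{bv^2}{B(1-\rho)},\qquad \rho^m-\rho^n=\ell\int_{m/B}^{n/B}x^k\,dk,\qquad B(1-\rho)=\ell\int_0^1x^{u/B}\,du.$$
Together these give $F=dG(v)$.

For $k\ge3$, let $g_k(v)=(\ell/v)^2x^k$, extended by zero for $v\ge1$. We claim that
$$|g_k^{(j)}(v)|\le Ck^je^{-kv/2},\qquad j=0,1,2.$$
On $[0,1/2]$ this holds because $(\ell/v)^2$ is smooth and $x^{k-j}\le4e^{-kv}$. On $[1/2,1)$, differentiation gives
$$|g_k^{(j)}(v)|\le Ck^j(1+\ell)^2x^{k-2}\le Ck^jx^{k-5/2}\le Ck^j2^{-k}.$$
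This proves the claim, and also shows that $g_k$ and its first two derivatives vanish as $v\uparrow1$.

Since $m/B\ge3$, integration in (3) yields $|G^{(j)}(v)|\le C\int_0^Kk^je^{-kv/2}dk$. The stated bound follows. ∎

Let $\Phi(d,y)=dG(y/d)$ on $\{d>0,\ y\ge0\}$. Lemma A.3 implies
$$|\Phi|\le CKd,\qquad|\partial_d\Phi|\le CK,\qquad|\partial_y\Phi|+y|\partial_y^2\Phi|\le CK^2.\tag{4}$$
For the rest of this subsection, $D$ and $s$ are as in Section 5.2 and $K=\max\{n/B,D^2\}$. The conditions $L\le T^{1/9}$ and $T\ge16$ give $D^9\le B$ and $4D\le B$.

**Lemma A.4 (One decision-maker).** *Put $w=K^2/(B^{1/2}D^{3/2})$. For every type,*
$$|\mathbb E[\hat F\mid\theta]-F|\le Cw,\qquad\mathbb E[(\hat F-F)^2\mid\theta]\le Cw^2e^{12D}.$$

*Proof.* We condition on the type throughout.

*Step 1: the subsamples.* Split $\{0,\dots,B-1\}$ into residue classes modulo $M$, where $M\le B/2$. Since $\rho^j$ is nonincreasing and lies in $[0,1]$, its sums over any two classes differ by at most one. Each sum is thus within one of $B\bar\rho/M$. Each class size is within one of $B/M$ and is at least $B/(2M)$. Hence each class average is within $4M/B$ of $\bar\rho$.

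Taking $M=2D$ and using (2), the means $y_l=\mathbb EW_l$ satisfy
$$|y_l-y|\le8D/B\le s,\qquad\operatorname{Var}(W_l)\le16D/B\le s^2.\tag{5}$$
The $W_l$ are independent of one another and of the pilot pair $(\hat d,\hat y)$.

Taking $M=2$, the pilot biases are at most $8/B\le s/2$. Define
$$\xi=\max\{|\hat d-d|,|\hat y-y|\}/s.$$
Hoeffding's inequality gives $\Pr(\xi>t)\le4\exp(-C_0^2Dt^2/128)$ for $t\ge1$. We fix $C_0$ large enough that, for all $D\ge1$,
$$\mathbb E\big[(18(1+\xi))^{2D};\ \xi>1\big]\le\sum_{t=1}^\infty4(18(t+2))^{2D}e^{-C_0^2Dt^2/128}\le e^{-D}.\tag{6}$$

*Step 2: approximation.* Suppose $\hat d>s$. The case $\hat d<-s$ is symmetric, here and below. Put $u=y_0-s\cos\vartheta$ and $h(\vartheta)=f(u)$. Since $y_0\ge s$, we have $s^2\sin^2\vartheta\le2su$. By (4),
$$|h''|\le2su|f''(u)|+s|f'(u)|\le CK^2s.$$
Jackson's theorem and (4) now give, with $Q=P-f(y_0)$,
$$\|P-f\|_I\le CK^2s/D^2,\qquad\|Q\|_I\le CK^2s.\tag{7}$$

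The function $P^\sharp$ is the unique symmetric function of $D$ variables that is affine in each variable and equals $P$ on the diagonal. Consequently, for any center $u$,
$$P^\sharp(W)=\sum_{k=0}^D\frac{P^{(k)}(u)}{k!}\,\bar e_k(W_1-u,\dots,W_D-u).\tag{8}$$
By independence, $\mathbb E[\hat F\mid\hat d,\hat y]=P^\sharp(y_1,\dots,y_D)$.

*Step 3: the second moment.* We show that for every value of the pilot,
$$\mathbb E[(\hat F-F)^2\mid\hat d,\hat y]^{1/2}\le CK^2s\,(18(1+\xi))^D.\tag{9}$$
If $|\hat d|\le s$, this follows from $|F|\le CK|d|\le CKs(1+\xi)$.

Suppose $\hat d>s$. If $y<0$, then $d\le y<0<\hat d$, so $|y|\le s\xi$. Thus $y\ge-s\xi$ in all cases. Considering $\hat y\ge s$ and $\hat y<s$ separately gives $|y-y_0|\le s(1+\xi)$. By (5), each $(W_l-y_0)/s$ then has conditional $L^2$ norm at most $3+\xi$.

Apply (8) at $y_0$, with Bernstein's bound on the coefficients of $z\mapsto Q(y_0+sz)$. The conditional $L^2$ norm of $\hat F-f(y_0)$ is at most
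$$\|Q\|_I\,3^D(D+1)(3+\xi)^D\le CK^2s\,(18(1+\xi))^D.$$
It remains to bound $|f(y_0)-F|$. If $d>0$, it is at most $CK^2s(1+\xi)$ by (4). If $d\le0$, it is at most $CK(\hat d+|d|)\le CKs\xi$. This proves (9).

Since $K^2s=C_0D^2w$, (6) and (9) give
$$\mathbb E(\hat F-F)^2\le Cw^2D^4\,36^{2D}\le Cw^2e^{12D}.$$

*Step 4: the bias.* By (6) and (9), the event $\xi>1$ contributes at most $CK^2se^{-D}\le Cw$.

Suppose $\xi\le1$. If $|\hat d|\le s$, the error is at most $CKs$, which is at most $Cw$ because $K\ge D^2$. If $\hat d>s$, then $d>0$, $y\ge0$, and $y\in I$. The conditional bias is at most
$$|P^\sharp(y_1,\dots,y_D)-P(y)|+|P(y)-f(y)|+|\Phi(\hat d,y)-\Phi(d,y)|.$$
The last two terms are at most $Cw$, by (7) and (4). For the first, use (8) at $y$, Markov's inequality repeatedly, and (5):
$$|P^\sharp(y_1,\dots,y_D)-P(y)|\le\|Q\|_I\Big\{\exp\Big(\frac{8D^3}{Bs}\Big)-1\Big\}.$$
Since $B\ge D^9$, the exponent is at most $1/D^2$. This term is therefore also at most $Cw$. ∎

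*Proof of the upper bound.* Within an arm, the forecasts $\hat F$ are independent and identically distributed. We have $|F|\le1$ and $e^{12D}\le CN$. By Lemma A.4, their average estimates $\mathbb E_\Gamma F$ with mean squared error at most
$$Cw^2+\frac{C(1+w^2e^{12D})}N\le C\Big(w^2+\frac1N\Big).$$
The contrasts (1) add $O(1/N)$. Since $B\asymp T$ and $D\asymp L$, truncation gives, for every $H\ge T$,
$$\sup_\Gamma\mathbb E(\hat\psi-\psi_H)^2\le C\Big(\frac1N+\min\Big\{1,\frac{\max\{H,TL^2\}^4}{T^5L^3}\Big\}\Big).\tag{10}$$
For $H\ge TL^2$ this is the required bound. ∎

### A.3 Lower bound in Theorem 5.1

Put $z^*=0$ if the target is $\lambda_H$, and $z^*=1$ otherwise. We use types with $a_0=a_1=1/2$, $b_{z^*}=b$, and $b_{1-z^*}=0$. The target is then $\mathbb E[b(1-\rho^n)]$.

*The term $1/N$.* Take $\rho=0$ and $b\in\{1/8,1/4\}$. Let $\Pr(b=1/4)$ be $1/2$ in one population and $1/2+1/(4\sqrt N)$ in the other. The laws of all $N$ types have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality, the laws of the data are within $1/2$ in total variation under any design. The targets differ by $1/(32\sqrt N)$, so $\mathcal R(\psi_H)\ge c/N$.

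*The extrapolation term.* Let
$$D=\lceil2L\rceil,\qquad r_1=(1+100D^2)/n,\qquad R=er_1.$$
Since $n\ge TL^2/2$, we have $RT\le C$. If $r_1>1$, then $T$ is bounded by a universal constant. So is $N$, and the bound $c/N$ already proves the theorem.

Otherwise take $\nu_0,\nu_1$ from Lemma A.2 with $\varphi=\varphi_1$. For a number $\beta\in(0,1/4]$ chosen below, define $\Gamma_j$ by
$$r\sim\nu_j,\qquad\rho=1-r,\qquad b=\frac{\beta}{nr}.$$
These are valid types, since $0<b\le1/4$. They all have the same initial slope $br$. The two targets differ by at least $\beta/10$.

Fix a single-person rule. Given $r$ and the past, the success probability at time $t$ is
$$p_t(r)=\frac12+\mathbb 1\{Z_t=z^*\}\frac\beta n\sum_{t'<t}(1-r)^{t-1-t'}Z_{t'}.$$
This formula also makes sense at $r=0$, where $p_t(0)\in[1/2,3/4]$. Let $\mathbb E_*$ denote expectation under that reference law. The likelihood ratio is the polynomial
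$$\Lambda(r)=\prod_{t=1}^T\Big\{1+\frac{(Y_t-p_t(0))(p_t(r)-p_t(0))}{p_t(0)(1-p_t(0))}\Big\}=\sum_{k\ge0}\Lambda_kr^k.$$

For complex $r$ with $|r|\le R$, the bound $RT\le C$ gives
$$|p_t(r)-p_t(0)|\le\frac{\beta T}n\big((1+R)^T-1\big)\le\frac{C\beta D^2T^2}{n^2}.$$
Given the past, the squared modulus of the $t$-th factor of $\Lambda(r)$ has reference expectation
$$1+\frac{|p_t(r)-p_t(0)|^2}{p_t(0)(1-p_t(0))}.$$
Taking conditional expectations successively,
$$\mathbb E_*|\Lambda(r)|^2\le\exp\big(C\beta^2D^4T^5/n^4\big).$$
Choose $\beta=\min\{1/4,\ c\,n^2/(D^{3/2}T^{5/2})\}$, with $c$ small enough that the right side is at most $e^D$.

Cauchy's formula and Minkowski's inequality now give $\mathbb E_*|\Lambda_k|\le e^{D/2}R^{-k}$. Because the moments match through order $D$, the total variation distance between the two single-person laws is
$$\frac12\mathbb E_*\Big|\int\Lambda\,d(\nu_1-\nu_0)\Big|\le\frac12e^{D/2}\sum_{k>D}\Big(\frac{r_1}R\Big)^k\le\frac12e^{-D/2}\le\frac1{2N}.$$
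Lemma A.1 and Le Cam's bound yield
$$\mathcal R(\psi_H)\ge c\beta^2\ge c\min\Big\{1,\frac{H^4}{T^5L^3}\Big\}.$$
Combining the two lower bounds completes the proof. ∎

*Calibrated Reliance.* For $z^*=1$, both constructions are Calibrated Reliance processes with $q_0=1/2$, $\beta_Z=0$, and $\beta_S=b$. There a decision is correct with probability $1/2+bZ_tS_t$ whether or not the recommendation is correct. The indicators of algorithm correctness can thus be treated as external randomness. Concordance is a function of those indicators and the outcomes, so recording either does not affect the bound.

*Proof of Corollary 5.1.* The hypotheses imply $T\to\infty$ and $TL^2=o(T^{5/4}L^{3/4})$. Sufficiency follows from (10). If $H\ge c'T^{5/4}L^{3/4}$ along a subsequence for some $c'>0$, then eventually $H\ge TL^2$ on that subsequence. Theorem 5.1 then bounds the risk away from zero. ∎

### A.4 Proof of Theorem 6.1

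**Part (i).** Divide the decision-makers as evenly as possible among $\mathbf 0$, $\mathbf w_{1,3B+2}$, and $\mathbf w_{1,B+1}$. The first two arms estimate $\lambda_{3B+2}$ with mean squared error $O(1/N)$. We use the third to estimate $\mathbb E_\Gamma F$, with $(b,m)=(b_0,3B+1)$ and $K=n/B$.

For a person in that arm, let $M_0,M_1,M_2$ be the outcome averages over the three successive blocks of length $B$ that begin at time $B+1$. Their conditional means are $a_0+d(1-v)^j$ for $j=0,1,2$. Hence
$$(M_0-M_1,\ M_0-2M_1+M_2)$$
estimates $(dv,dv^2)$. Let $\epsilon$ be twice its error in the maximum norm, so that $\mathbb E\epsilon^2\le C/B$.

Choose $(\tilde d,\tilde v)$ with $|\tilde d|\le\tilde v\le1$ so that $(\tilde d\tilde v,\tilde d\tilde v^2)$ is closest to this estimate in the maximum norm. The true pair satisfies the constraint, so
$$|\tilde d\tilde v-dv|\le\epsilon,\qquad|\tilde d\tilde v^2-dv^2|\le\epsilon.$$
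We claim that
$$|\tilde dG(\tilde v)-dG(v)|\le CK\epsilon^{1/3}.\tag{11}$$

Note that $|d|^3\le|d|v^2$, and likewise for $(\tilde d,\tilde v)$. If $|d|v^2\le2\epsilon$, then $|d|$ and $|\tilde d|$ are at most $(3\epsilon)^{1/3}$, and (11) follows from $|G|\le CK$.

Otherwise $\zeta=\epsilon/(|d|v^2)<1/2$. Both $\tilde d\tilde v/(dv)$ and $\tilde d\tilde v^2/(dv^2)$ are within $\zeta$ of one. Therefore $|\log(\tilde v/v)|\le C\zeta$ and $|\tilde d/d-1|\le C\zeta$. Lemma A.3 gives $|G|+v|G'|\le CK$, so the left side of (11) is at most
$$CK|d|\zeta\le CK(|d|v^2)^{1/3}\zeta=CK\epsilon^{1/3}\zeta^{2/3}.$$
This proves (11).

By Jensen's inequality, each forecast $\tilde dG(\tilde v)$ has mean squared error at most $CK^2B^{-1/3}\le CH^2/T^{7/3}$ for that person's $F$. Averaging over the arm adds a sampling error of $O(1/N)$. ∎

**Part (ii).** Throughout, $T$ is sufficiently large in terms of $\alpha$ and $\eta$. Put
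$$k=\lceil\alpha/\eta\rceil,\qquad M=T^\eta,\qquad\omega=T^{-1/6}.$$
The condition on $H$ gives $MT/n\le2\omega$.

*The populations.* On $[1,2]$, the function $(1-e^{-u})/u^2$ is not in the span of $u^{-k},\dots,u^k$, since $e^{-u}$ is not rational. By duality there are probability measures $\nu_0,\nu_1$ on $[1,2]$, depending only on $k$, that agree on these powers and give different means to this function.

Define $\Gamma_j$ by
$$u\sim\nu_j,\qquad\rho=1-\frac un,\qquad b_0=-\frac1{4u^2},\qquad a_1=\frac12,\qquad b_1=0.$$
Independently, draw $a_0$ from $\mathcal N(1/2,\omega^2)$ conditioned on $[1/3,2/3]$. These are valid types. Since $\rho^n\to e^{-u}$ uniformly on $[1,2]$, the two values of $\lambda_H$ differ by at least a positive constant depending only on $k$.

*Reduction to a fixed offset.* Fix a single-person rule with double wedge trajectories. If $Z_1=0$, every unassisted decision is made in state zero. The outcome law then does not depend on $u$.

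If $Z_1=1$, the assisted outcomes are fair coins. They, and the number $t_0$ of assisted decisions, are independent of the type, so we may condition on them. Given the type, the remaining outcomes $Y'_j=Y_{t_0+1+j}$, for $0\le j<T-t_0$, are independent with means
$$p_j=a_0+b_0(1-\rho^{t_0})\rho^j=q+\frac{t_0j}{4n^2}+e_j(u).$$
Here $q=a_0+h(u)$ and
$$h(u)=-\frac{1-\rho^{t_0}}{4u^2},\qquad e_j(u)=\frac{(1-\rho^{t_0})(1-\rho^j)}{4u^2}-\frac{t_0j}{4n^2}.$$

Both functions are analytic for complex $u\ne0$. For $1/M\le|u|\le M$ and $j\le T$, the binomial expansion gives $1-\rho^j=(ju/n)(1+O(MT/n))$. On this annulus, therefore,
$$|h(u)|\le\frac{CMT}n\le C\omega,\qquad|e_j(u)|\le\frac{CMT^3}{n^3}\le CT^{-1/2}.\tag{12}$$

*An auxiliary experiment.* For $u\in[1,2]$, let $\mathbb Q_u$ be the following law of $(q,Y')$. Draw $q\sim\mathcal N(1/2+h(u),\omega^2)$. If $q\in[1/4,3/4]$, draw independent outcomes with means $p_j$. Otherwise set all outcomes to zero.

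By (12), the event $q-h(u)\in[1/3,2/3]$ implies $q\in[1/4,3/4]$. Conditional on this event, $Y'$ has its true law given $u$. The $Y'$-marginal of $\mathbb Q_u$ is thus within $2\exp(-T^{1/3}/72)$ of the true law in total variation.

Let $\mathbb Q_*$ be the same construction with $h$ and all $e_j$ replaced by zero, and put $p_j^*=q+t_0j/(4n^2)$. When $q\in[1/4,3/4]$, both $p_j$ and $p_j^*$ lie in $[1/8,7/8]$. The likelihood ratio $d\mathbb Q_u/d\mathbb Q_*$ is
$$\Lambda(u)=\exp\Big\{\frac{h(u)(q-\frac12)}{\omega^2}-\frac{h(u)^2}{2\omega^2}\Big\}\prod_j\Big\{1+\mathbb 1\{q\in[\tfrac14,\tfrac34]\}\frac{(Y'_j-p_j^*)e_j(u)}{p_j^*(1-p_j^*)}\Big\}.$$
It extends analytically to $u\neq0$. Integrating first over the outcomes and then over $q$, and using (12),
$$\mathbb E_{\mathbb Q_*}|\Lambda(u)|^2\le\exp\Big\{\frac{|h(u)|^2}{\omega^2}+C\sum_j|e_j(u)|^2\Big\}\le C\qquad(1/M\le|u|\le M).$$

*Indistinguishability.* Write the Laurent expansion $\Lambda(u)=\sum_{l\in\mathbb Z}\Lambda_lu^l$. Cauchy's formula on the circles of radii $M$ and $1/M$ gives $\mathbb E_{\mathbb Q_*}|\Lambda_l|\le CM^{-|l|}$. The terms with $|l|\le k$ integrate to zero against $\nu_1-\nu_0$. The two true single-person laws are therefore within
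$$C\sum_{|l|>k}(2/M)^{|l|}+4e^{-T^{1/3}/72}\le C\,2^{k+1}T^{-\alpha-\eta}+4e^{-T^{1/3}/72}$$
in total variation. For large $T$ this is at most $1/(2N)$, uniformly in $t_0$ and in the rule. Lemma A.1 and Le Cam's bound complete the proof. ∎

### A.5 Proof of Proposition 6.1

Put $R=D/(2T)$. Since $n\ge600TD$, we have
$$r_1=(1+100D^2)/n\le R/e<1.$$
Take $\nu_0,\nu_1$ from Lemma A.2 with $\varphi=\varphi_2$. Let $a_0=a_1=1/2$, $b_0=b_1=1/4$, and $\rho=1-r$ with $r\sim\nu_j$. Each of the three effects at $H$ equals $\frac14\int\varphi_2\,d\nu_j$, so the two populations differ by at least $1/40$.

For any trajectory and any $t\le T$, the state
$$S_t=r\sum_{t'<t}(1-r)^{t-1-t'}z_{t'}$$
is a polynomial in $r$. Its modulus on $|r|=R$ is at most $(1+R)^T\le e^{D/2}$. By Cauchy's estimate and moment matching, its means under $\nu_0$ and $\nu_1$ differ by at most $e^{D/2}\sum_{k>D}e^{-k}\le e^{-D/2}$. The mean outcomes differ by a quarter as much. ∎
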